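# A Short Proof of the Conductance Guarantee for Local Hypergraph Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusions are a standard way to grow a cluster around a seed node in a hypergraph. Liu, Veldt, Song, Li, and Gleich introduced a quadratic diffusion for cardinality-based cut functions and gave a Cheeger-type guarantee for its sweepcut. Their analysis combines Lovász–Simonovits curves with a case analysis of each hyperedge. We give an elementary, self-contained proof that tests the optimality conditions against a truncated logarithm of the solution and applies Cauchy–Schwarz once. The resulting bound is also stronger: it has a smaller constant and no factor depending on the sizes or thresholds of the hyperedges.

## 1 Introduction

Growing a cluster from a seed raises two questions: (i) does the diffusion stay in the community where it started? and (ii) if so, can a small cut be read off from it? For personalized PageRank on graphs, Andersen, Chung, and Lang answered both [3]. Hypergraphs are harder, because their diffusions are nonlinear and a hyperedge can be split in many ways.

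Liu et al. [11] treat cardinality-based splitting functions by replacing each hyperedge with a directed gadget on two auxiliary nodes. Their main theorem [11, Theorem 4.2] starts from a suitably sampled seed $v$ and a target set $S^*$ of conductance $O(\gamma)$. It states that, with probability at least $1/2$, a sweepcut has conductance at most
$$\sqrt{32\,\gamma\,\bar\delta\,\ln\big(100\operatorname{vol}(S^*)/d_v\big)},$$
where $\bar\delta$ may be as large as half the size of a hyperedge. *Our goal is to derive this guarantee directly from the optimality conditions of the diffusion.*

The original argument has several layers. First, it solves for the auxiliary values in closed form and estimates the flow through each sorted hyperedge in three cases. Second, it turns these estimates into a recurrence for a Lovász–Simonovits curve, and refers to [10] for the induction and the final choice of parameters. Finally, it bounds the mass that leaves $S^*$ by comparison with a second optimization problem.

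We replace all three layers with substitutions into one identity (§3.2). Indicators of auxiliary nodes show that the gadgets inflate the mass of the diffusion by a factor of at most five. The indicator of the target answers question (i). A truncated logarithm of the solution answers question (ii).

**Summary of contributions.** The proof (1) uses no mixing curve, induction, or formula for the auxiliary values, (2) needs no outside results beyond the Cauchy–Schwarz and Markov inequalities, and (3) replaces $32\bar\delta$ by $21$ under the same hypotheses (§4).

## 2 Notation and Preliminaries

Let $\mathcal H=(V,\mathcal E)$ be a finite hypergraph with no isolated nodes, in which every hyperedge has at least two nodes. Repeated hyperedges are allowed. Each hyperedge has a *splitting function*
$$f_e(A)=c_e\min\{|A|,\ |e\setminus A|,\ \delta_e\},\qquad A\subseteq e,$$
with $c_e>0$. Sums of these functions model all symmetric submodular cardinality-based penalties [14]. As in [11, §3.3], we take $\delta_e\ge1$; smaller thresholds are covered in §6.

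The degree of a node is $d_u=\sum_{e\ni u}f_e(\{u\})=\sum_{e\ni u}c_e$. For $S\subseteq V$ and $\bar S=V\setminus S$, put
$$\operatorname{vol}(S)=\sum_{u\in S}d_u,\qquad \operatorname{cut}_{\mathcal H}(S)=\sum_{e}f_e(e\cap S),\qquad \phi(S)=\frac{\operatorname{cut}_{\mathcal H}(S)}{\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}}.$$
We write $1_S$ for an indicator vector and $(s)_+=\max\{s,0\}$.

**Sweepcuts.** Given a vector $\mathbf x$, order $V$ by decreasing $x_u$, breaking ties arbitrarily. The sweepcut $S_{\mathbf x}$ is a nonempty proper prefix of least conductance. Every level set $S_t=\{u\in V:x_u>t\}$ is a prefix, so
$$\operatorname{cut}_{\mathcal H}(S_t)\ \ge\ \phi(S_{\mathbf x})\min\{\operatorname{vol}(S_t),\operatorname{vol}(\bar S_t)\}.\tag{1}$$
This includes the cases $S_t=\emptyset$ and $S_t=V$, where both sides vanish.

## 3 Method

We recall the reduction and the diffusion, and prove the facts about each that we need.

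### 3.1 From hypergraphs to directed graphs

The gadget of Veldt, Benson, and Kleinberg [14] gives each hyperedge $e$ two new nodes $a,b$. It has an edge $(a,b)$ of weight $c_e\delta_e$, and edges $(u,a)$ and $(b,u)$ of weight $c_e$ for every $u\in e$. Together the gadgets form a directed graph $(\hat V,\hat E)$ with weights $w$.

We also use *capped weights* $w'\le w$, obtained by replacing each $\delta_e$ with $\delta'_e=\min\{\delta_e,|e|/2\}$. Capping does not change $f_e$, and it is used only in the analysis.

Let $\operatorname{cut}_w(T)$ be the weight of the edges leaving $T\subseteq\hat V$. Then
$$\operatorname{cut}_{\mathcal H}(S)=\min_{T\cap V=S}\operatorname{cut}_w(T)=\min_{T\cap V=S}\operatorname{cut}_{w'}(T).\tag{2}$$
Indeed, according as $T$ contains neither auxiliary node of $e$, both, only $a$, or only $b$, the gadget contributes $c_e$ times $|e\cap S|$, $|e\setminus S|$, $\delta_e$, or $|e|$. The least contribution is $f_e(e\cap S)$, and the same holds with $\delta'_e$.

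### 3.2 The diffusion and its optimality conditions

**Definition: the quadratic diffusion.** Fix $\gamma>0$ and a seed set $R\subseteq V$. The conductance guarantee concerns the objective [11, Eq. (6)] with sparsity parameter $\kappa=0$. With the source and sink values substituted, this objective is
$$\frac12\sum_{(i,j)\in\hat E}w_{ij}(x_i-x_j)_+^2+\frac\gamma2\sum_{u\in R}d_u(1-x_u)_+^2+\frac\gamma2\sum_{u\in\bar R}d_u(x_u)_+^2 .$$
Clipping the entries of $\mathbf x$ to $[0,1]$ increases no term. The minimum over $\mathbb R^{\hat V}$ is therefore attained in $[0,1]^{\hat V}$, and $\mathbf x=\mathbf x(\gamma,R)$ denotes any minimizer there.[^1] Its *mass* on $S\subseteq V$ is $p(S)=\sum_{u\in S}d_ux_u$.

[^1]: This loses no generality. If a nonnegative minimizer exceeds $1$ somewhere, clipping must leave every term unchanged. Since gadgets are strongly connected, the minimizer is then constant on that connected component, and all original nodes of the component are seeds. This is impossible with a single seed, and it never affects the entries on $\bar R$.

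The objective is differentiable, so its derivative at $\mathbf x$ vanishes in every direction. That is, for all $\mathbf z\in\mathbb R^{\hat V}$,
$$\sum_{(i,j)\in\hat E}w_{ij}(x_i-x_j)_+(z_i-z_j)\ =\ \gamma\sum_{u\in R}d_uz_u-\gamma\sum_{u\in V}d_ux_uz_u.\tag{3}$$
Taking $\mathbf z=1_{\hat V}$ gives $p(V)=\operatorname{vol}(R)$.

In an ordinary graph, $\sum w_{ij}x_i$ is exactly the total mass. Here the sum also involves auxiliary nodes, which have no volume. The next lemma shows that they cost only a constant factor.

**Lemma 3.1.** *For $\mathbf x=\mathbf x(\gamma,R)$, we have $\sum_{(i,j)\in\hat E}w'_{ij}x_i\le5\operatorname{vol}(R)$.*

*Proof.* Fix $e$ with auxiliary nodes $a,b$, and let $X_e=\sum_{u\in e}x_u$. Taking $\mathbf z=1_{\{b\}}$ and $\mathbf z=1_{\{a\}}$ in (3), and then using $\mathbf x\ge0$, gives
$$\sum_{u\in e}(x_b-x_u)_+=\delta_e(x_a-x_b)_+=\sum_{u\in e}(x_u-x_a)_+\le X_e.\tag{4}$$
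Hence $|e|x_b\le2X_e$, and
$$\delta'_ex_a\le\tfrac{|e|}2x_b+\delta_e(x_a-x_b)_+\le2X_e.$$
The gadget thus contributes $c_e(X_e+\delta'_ex_a+|e|x_b)\le5c_eX_e$. Finally, $\sum_ec_eX_e=p(V)=\operatorname{vol}(R)$. ∎

## 4 Local conductance approximation

We keep the assumption of [11] on how the seed is chosen. It compares the expected leakage from one seed with the leakage when the whole target is seeded.

**Definition 4.1** ([11])**.** A distribution $\mathbb P$ on nodes is a *good sampling strategy* for $S^*$, with constant $c>0$, if
$$\mathbb E_{v\sim\mathbb P}\Big[\frac1{d_v}\sum_{u\in V\setminus S^*}d_ux_u(\gamma,\{v\})\Big]\le\frac c{\operatorname{vol}(S^*)}\sum_{u\in V\setminus S^*}d_ux_u(\gamma,S^*).$$

**Theorem 4.2.** *Let $\gamma,c>0$, and let $S^*$ be a nonempty set with $\operatorname{vol}(S^*)\le\operatorname{vol}(V)/2$ and $\phi(S^*)\le\gamma/(8c)$. Draw $v$ from a good sampling strategy for $S^*$ with constant $c$, and let $\mathbf x=\mathbf x(\gamma,\{v\})$. With probability at least $1/2$,*
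$$\phi(S_{\mathbf x})\le\sqrt{21\,\gamma\,\ln\big(100\operatorname{vol}(S^*)/d_v\big)}.$$

Appendix A contains the proof. The statement in [11] has $32\bar\delta$ in place of $21$, where $\bar\delta$ is the maximum of $\min\{\delta_e,|e|/2\}$ over the hyperedges cut by $S_{\mathbf x}$. If some hyperedge is cut then $\bar\delta\ge1$, and otherwise $\phi(S_{\mathbf x})=0$. So Theorem 4.2 implies that statement in full.

## 5 Directly related work

The only earlier proof of this guarantee that we know is the one in [11]. It follows the Lovász–Simonovits analysis of PageRank on graphs [3] and on hypergraphs with the all-or-nothing penalty [10]; see also Takai et al. [13]. We retain one step of that scheme, a leakage bound followed by Markov's inequality. In particular, the statement of Lemma A.2 and the quantity $\delta'_e$ both appear in [11].

For graphs, Andersen and Chung [2] already avoid the mixing curve, and Kwok, Lau, and Lee [9] develop their approach further. These proofs locate a good starting level and then iterate a drop inequality along a growing sequence of level sets. Our argument needs neither step.

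Other hypergraph guarantees concern different vectors. Ameranis et al. [1] round a heat diffusion using a hypergraph Cheeger inequality. Fountoulakis, Li, and Yang [8] obtain a bound independent of hyperedge size for a flow diffusion, with different degrees and an overlap assumption on the seeds. Chaitanya et al. [5] extend that bound to approximate solutions.

Our analytic tools are classical. Pairing a diffusion with its logarithm is the entropy method, which goes back at least to Nash [12]. Discrete estimates close to (5) below are used by Diaconis and Saloff-Coste [7] and by Benjamini et al. [4]. Integrating over level sets and applying Cauchy–Schwarz is the usual proof of Cheeger's inequality [6]. What we add is their application to this nonlinear diffusion, which Lemma 3.1 makes possible.

## 6 Generalization to thresholds below one

Theorem 4.2 remains true for arbitrary $\delta_e>0$, with degrees $d_u=\sum_{e\ni u}f_e(\{u\})$. If $\delta_e<1$, give every edge of that gadget the capped weight $c_e\delta_e$. Then $w'\le w$ and (2) still hold, and (4) still gives $|e|x_b\le2X_e$. Also $x_a\le X_e$: otherwise the three equal quantities in (4) vanish, which forces $x_a\le x_b\le X_e$. The gadget therefore contributes at most $4c_e\delta_eX_e$ to the sum in Lemma 3.1, against $c_e\delta_eX_e$ to $p(V)$. The rest of the proof is unchanged.

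By contrast, a bound with the factor $\bar\delta$ cannot hold for arbitrarily small thresholds. Take two nodes joined by one hyperedge, with $S^*=\{v\}$, seed $v$, $c=1$, and $\gamma=8$. The only cut has conductance $1$, while $\sqrt{256\,\delta_e\ln100}$ tends to $0$ with $\delta_e$.

## 7 Discussion

The factor $\bar\delta$ has been regarded as the price of reducing a hypergraph to a graph [8, 11]. For this diffusion the price is only a constant, because flow conservation ties the auxiliary values to the mass already present in their hyperedge. Like the original theorem, our result concerns $\kappa=0$ and assumes a good sampling strategy. We have not tried to optimize the constant $21$.

## A Proof of Theorem 4.2

We bound the integral of $\operatorname{cut}_{\mathcal H}(S_t)$ from above and from below. The first lemma is the upper bound, and the second leads to the lower bound.

**Lemma A.1.** *For $\mathbf x=\mathbf x(\gamma,\{v\})$ and $0<\tau<1$,*
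$$\int_\tau^1\operatorname{cut}_{\mathcal H}(S_t)\,dt\le d_v\sqrt{5\gamma\ln(1/\tau)}.$$

**Lemma A.2.** *For $\mathbf x=\mathbf x(\gamma,S)$, we have $p(\bar S)\le\operatorname{cut}_{\mathcal H}(S)/\gamma$.*

**Proof of Theorem 4.2.** By Lemma A.2, the expectation in Definition 4.1 is at most $c\,\phi(S^*)/\gamma\le1/8$. Markov's inequality shows that, with probability at least $1/2$, the diffusion from $v$ satisfies
$$p(V\setminus S^*)\le\tfrac14d_v,\qquad\text{and hence}\qquad p(S^*)\ge\tfrac34d_v.$$
Fix such a seed and put $\tau=d_v/(100\operatorname{vol}(S^*))$. Since $\frac34d_v\le p(S^*)\le\operatorname{vol}(S^*)$, we have $\tau<1$.

Both $\operatorname{vol}(S_t)$ and $\operatorname{vol}(\bar S_t)$ are at least $\operatorname{vol}(S_t\cap S^*)-\operatorname{vol}(S_t\setminus S^*)$. For $\bar S_t$, this is just the inequality $\operatorname{vol}(V)\ge2\operatorname{vol}(S_t\cap S^*)$. A node $u$ lies in $S_t$ for a set of $t\in[\tau,1]$ of length $(x_u-\tau)_+$, which is between $x_u-\tau$ and $x_u$. Therefore
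$$\int_\tau^1\min\{\operatorname{vol}(S_t),\operatorname{vol}(\bar S_t)\}\,dt\ \ge\ p(S^*)-\tau\operatorname{vol}(S^*)-p(V\setminus S^*)\ \ge\ 0.49\,d_v.$$
Integrating (1) and applying Lemma A.1 gives $0.49\,\phi(S_{\mathbf x})\le\sqrt{5\gamma\ln(1/\tau)}$. The theorem follows because $5/0.49^2<21$. ∎

### A.1 Proof of Lemma A.1

For $i\in\hat V$, put $y_i=\max\{x_i,\tau\}$ and $z_i=\ln(y_i/\tau)$, so that $0\le z_i\le\ln(1/\tau)$. Every edge $(i,j)$ satisfies
$$(y_i-y_j)_+^2\le x_i\,(x_i-x_j)_+(z_i-z_j).\tag{5}$$
To see this, note that $(x_i-x_j)_+(z_i-z_j)\ge0$, since $z_i$ is a nondecreasing function of $x_i$. So we may assume $y_i>y_j$. Then $y_i=x_i$, and (5) is the product of $y_i-y_j\le x_i-x_j$ and $y_i-y_j\le y_i\ln(y_i/y_j)$.

The edge $(i,j)$ leaves $\{k\in\hat V:x_k>t\}$ for a set of $t\in[\tau,1]$ of length $(y_i-y_j)_+$. We apply (2), and then (5), Cauchy–Schwarz, and $w'\le w$:
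$$\begin{aligned}
\int_\tau^1\operatorname{cut}_{\mathcal H}(S_t)\,dt
&\le\sum_{(i,j)\in\hat E}w'_{ij}(y_i-y_j)_+\\
&\le\Big(\sum_{(i,j)\in\hat E}w'_{ij}x_i\Big)^{1/2}\Big(\sum_{(i,j)\in\hat E}w_{ij}(x_i-x_j)_+(z_i-z_j)\Big)^{1/2}.
\end{aligned}$$
In the last line, the first sum is at most $5d_v$ by Lemma 3.1. The second is at most $\gamma d_vz_v\le\gamma d_v\ln(1/\tau)$ by (3). ∎

### A.2 Proof of Lemma A.2

By (2), there is a set $T$ with $T\cap V=S$ and $\operatorname{cut}_w(T)=\operatorname{cut}_{\mathcal H}(S)$. Take $\mathbf z=1_T$ in (3). The right side is $\gamma(\operatorname{vol}(S)-p(S))=\gamma\,p(\bar S)$. On the left, only edges leaving $T$ can contribute a positive amount, and each contributes at most its weight because $0\le\mathbf x\le1$. Hence $\gamma\,p(\bar S)\le\operatorname{cut}_{\mathcal H}(S)$. ∎
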